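# A Short Solution of the Structural Marginal Problem in Five Calculi of AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of attribute sets is called solvable if pairwise compatible knowledge representations over these sets always are marginals of one global representation. Studený showed that solvability is equivalent to the running intersection property for probability measures, database relations, natural conditional functions, possibility measures and belief functions. We give a short self-contained proof which treats all five calculi at once and is valid for any finite frames with at least two elements. Necessity is obtained by cutting one edge of a maximum spanning tree and prescribing opposite parities on the two sides. No structure theory of hypergraphs is used.

## 1 Introduction

Suppose that knowledge is given in pieces, each concerning only some of the attributes. The *marginal problem* asks whether all the pieces are marginals of a single global representation. For this, any two pieces must agree on their common attributes. Whether such agreement always suffices depends only on the collection $\mathcal S$ of attribute sets, provided every attribute can take at least two values. The criterion is the *running intersection property*:

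> the members of $\mathcal S$ can be listed as $S_1,\dots,S_n$ so that for every $j\ge 2$ some $i<j$ satisfies $S_j\cap(S_1\cup\dots\cup S_{j-1})\subseteq S_i$.

For probability measures this goes back to Vorob'ev [9] and Kellerer [5], and for database relations to Beeri, Fagin, Maier and Yannakakis [3]. Studený proved it for natural conditional functions [6]. In [7, Proposition 2] he added possibility measures and Dempster-Shafer theory, and that theorem on five calculi is the subject of this paper.

The difficult half is necessity. The constructions in [3] and [9] are each tailored to one calculus (see the discussion in [1]). The proof in [7] relies on a combinatorial reduction from [6] to two kinds of obstruction. It builds a counterexample for each kind in each calculus, and needs a further lemma to lift counterexamples from contractions of $\mathcal S$.

The simplest proof known to us which covers several calculi together is due to Atserias and Kolaitis [1, 2]. It has four stages:

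- the running intersection property is equivalent to chordality together with conformality;
- a hypergraph lacking one of these reduces to a cycle or to the boundary of a simplex;
- these two hypergraphs carry inconsistent systems of congruences in the style of Tseitin [8];
- the counterexample is lifted back through deletions of vertices and edges.

Our proof has no counterpart of the first, second or fourth stage. We take a spanning tree on $\mathcal S$ maximizing the total size of the intersections along its edges. Either this tree yields the required ordering, or one of its edges yields a two-valued counterexample on $\mathcal S$ itself. The only fact about the tree that we need is that exchanging an edge cannot increase its weight.

Several ingredients are borrowed. It is classical that a maximum spanning tree is a join tree whenever a join tree exists (Bernstein and Goodman [4]), although we do not invoke this result. Parity contradictions, and the practice of refuting consistency by looking at supports, appear in [1, 2, 7]. The proof of sufficiency is the standard one, with the product formula used in [7] for probabilities and belief functions and in [1] for semifields. The contribution of this paper is the construction in Lemmas 2 and 3, which we have not found in the literature.

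Section 2 puts the five calculi into one notation. Section 3 contains the whole proof.

## 2 Basic definitions

Let $N$ be a nonempty finite set of *attributes*. Each $t\in N$ has a finite *frame* $X_t$ with at least two elements, two of which we name $0$ and $1$. The frames are otherwise arbitrary and stay fixed. (Some such assumption is needed, since with one-element frames every collection is solvable. The counterexamples in [7] use $X_t=\{0,1\}$.)

For $S\subseteq N$ put $X_S=\prod_{t\in S}X_t$; thus $X_\emptyset$ is a single point. If $A\subseteq S$ and $a$ is a point or a subset of $X_S$, then $a_A$ denotes its projection to $X_A$.

**Definition 1 (representation, marginal)**
Each calculus is specified by its *states* over $S$, a set $V$ of values and an operation $\oplus$:

| calculus | states over $S$ | $V$ | $\oplus$ |
|---|---|---|---|
| probability measures | points of $X_S$ | $[0,1]$ | $+$ |
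| database relations | points of $X_S$ | $\{0,1\}$ | $\max$ |
| natural conditional functions (NCFs) | points of $X_S$ | $\{1,e^{-1},e^{-2},\dots\}$ | $\max$ |
| possibility measures | points of $X_S$ | $[0,1]$ | $\max$ |
| basic probability assignments (BPAs) | nonempty subsets of $X_S$ | $[0,1]$ | $+$ |

A *representation* over $S$ is a $V$-valued function $k$ on the states over $S$ with $\bigoplus_a k(a)=1$. Its *marginal* on $A\subseteq S$ is the representation
$$k^A(u)=\bigoplus\{k(a);\ a_A=u\}.$$

These are Definitions 1–5 of [7], with a measure described by its distribution, a relation by its indicator and an NCF $\kappa$ by $e^{-\kappa}$. Clearly $(k^A)^{A'}=k^{A'}$ for $A'\subseteq A$, and there is just one representation over $\emptyset$.

**Definition 2 (solvable collection)**
Let $\mathcal S$ be a nonempty collection of nonempty subsets of $N$, and let $k_S$ be a representation over $S$ for each $S\in\mathcal S$. This family is *pairwise compatible* if $(k_S)^{S\cap T}=(k_T)^{S\cap T}$ for all $S,T\in\mathcal S$. It is *globally consistent* if some representation $k$ over $N$ has $k^S=k_S$ for all $S\in\mathcal S$. The collection $\mathcal S$ is *solvable* in a calculus if every pairwise compatible family in that calculus is globally consistent.

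Two auxiliary notions let us pass between representations and sets of points.

**Definition 3 (core)**
The *core* of a representation $k$ over $S$ is the following subset of $X_S$:

- $\{x;\ k(x)>0\}$ for a probability measure;
- the union of the sets $a$ with $k(a)>0$ for a BPA;
- $\{x;\ k(x)=1\}$ in the three calculi with $\oplus=\max$.

A sum of nonnegative numbers is positive iff some term is positive, and a maximum of finitely many numbers from $[0,1]$ is $1$ iff some term is $1$. Hence
$$\operatorname{core}k\ne\emptyset\qquad\text{and}\qquad \operatorname{core}(k^A)=(\operatorname{core}k)_A. \tag{1}$$

**Definition 4 (flat representation)**
For $\emptyset\ne D\subseteq X_N$, the *flat representation* $q_D$ over $N$ is:

- the uniform distribution on $D$, for probability measures;
- the indicator of $D$, for relations and possibility measures;
- the function equal to $1$ on $D$ and to $e^{-1}$ elsewhere, for NCFs;
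- the unit mass at the state $D$, for BPAs.

In every case $\operatorname{core}q_D=D$. A permutation $\sigma$ of $X_N$ also permutes the states, and $q_{\sigma(D)}(\sigma(a))=q_D(a)$. Therefore
$$(q_{\sigma(D)})^A=(q_D)^A\qquad\text{whenever }\sigma(x)_A=x_A\text{ for all }x\in X_N. \tag{2}$$

## 3 Solvable collections

Fix any one of the five calculi. We begin with sufficiency.

**Lemma 1** A collection with the running intersection property is solvable.

**Proof:** $\boxed{1.}$ *Representations $f$ over $I$ and $g$ over $J$ with the same marginal $h$ on $I\cap J$ are marginals of one representation over $I\cup J$.*

Let $a$ and $b$ be states over $I$ and $J$ with the same projection $u$ to $I\cap J$. There is a state $a*b$ over $I\cup J$ whose projections are $a$ and $b$. For points this is clear. For sets take $a*b=\{x\in X_{I\cup J};\ x_I\in a,\ x_J\in b\}$, and note that every point of either set agrees on $I\cap J$ with a point of the other. In particular, distinct pairs give distinct states. Put
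$$k(a*b)=f(a)\cdot\frac{g(b)}{h(u)}\qquad\text{if } h(u)>0,$$
and $k=0$ at all remaining states (for NCFs none remain). Since $g(b)\le h(u)$, the quotient lies in $V$, and so does the product.

Fix $a$, with projection $u$. If $h(u)=0$, then $k^I(a)=0=f(a)$. Otherwise
$$k^I(a)=\frac{f(a)}{h(u)}\cdot\bigoplus\{g(b);\ b_{I\cap J}=u\}=f(a).$$
Thus $k^I=f$, which also shows that $k$ is normalized. Symmetrically, $k^J=g$.

$\boxed{2.}$ *Induction along the ordering.*

Let $\{k_S\}$ be pairwise compatible and start with $k=k_{S_1}$. Suppose that $k$ over $U=S_1\cup\dots\cup S_{j-1}$ has the first $j-1$ prescribed marginals. The set $A=S_j\cap U$ equals $S_j\cap S_i$ for some $i<j$, so $k^A=(k_{S_i})^A=(k_{S_j})^A$. By step 1 we can combine $k$ with $k_{S_j}$. At the end, combine the result with any representation over $N\setminus\bigcup\mathcal S$. □

For necessity we use two global representations which look alike on many attribute sets. From now on, sums of the values $0$ and $1$ are taken modulo 2. For $B\subseteq N$ and $c\in\{0,1\}$ put
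$$D_c=\Big\{x\in\{0,1\}^N;\ \ x_t=c+\sum_{s\in B}x_s\ \text{ for all } t\in N\setminus B\Big\},\qquad q_c=q_{D_c}.$$
So the coordinates in $B$ are free, and all the others repeat their parity ($c=0$) or its opposite ($c=1$).

**Lemma 2** If $A\subseteq N$ is not a proper superset of $B$, then $(q_0)^A=(q_1)^A$.

**Proof:** If some $s\in B$ lies outside $A$, let $\sigma$ interchange $0$ and $1$ in the coordinate $s$. Otherwise $A=B$, and we let $\sigma$ interchange $0$ and $1$ in every coordinate outside $B$. In both cases $\sigma(D_0)=D_1$ and the coordinates in $A$ are unchanged, so (2) applies. □

**Lemma 3** A collection without the running intersection property is not solvable.

**Proof:** Consider the complete graph with vertex set $\mathcal S$, and call $S\cap T$ the *label* of the edge $ST$. Take a spanning tree for which the sum of the sizes of the labels is maximal.

$\boxed{1.}$ *Choice of an edge.*

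Root the tree and list its vertices $S_1,\dots,S_n$ by nondecreasing distance from the root. This ordering violates the running intersection property. Hence some $S_j$, with parent $S_i$, shares an attribute $v\notin S_i$ with an earlier set $S_l$. The tree path from $S_j$ to $S_l$ starts with the edge $S_jS_i$, whose label omits $v$.

Among the edges of this path whose labels omit $v$, choose an edge $e$ with a label $B$ of least size. Then

> $(*)$ both ends of the path contain $v\notin B$, and no label on the path is a proper subset of $B$,

because such a label would also omit $v$.

$\boxed{2.}$ *A pairwise compatible family.*

Deleting $e$ splits the tree into two parts, with vertex sets $\mathcal S_0$ and $\mathcal S_1$. Using $q_0,q_1$ for the set $B$ just chosen, prescribe
$$k_S=(q_c)^S\qquad\text{for } S\in\mathcal S_c .$$
Two members of the same part receive marginals of the same representation, so they are compatible. If $S\in\mathcal S_0$ and $T\in\mathcal S_1$, then $|S\cap T|\le|B|$, for otherwise replacing $e$ by $ST$ would give a heavier spanning tree. So $k_S$ and $k_T$ are compatible by Lemma 2.

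$\boxed{3.}$ *The family is not globally consistent.*

Suppose that $k$ has all the prescribed marginals, and take $x\in\operatorname{core}k$. By (1), for each $S\in\mathcal S_c$ there is $z\in D_c$ with $z_S=x_S$. Choose one and put $\beta(S)=c+\sum_{s\in B}z_s$. Then

(a) $\beta(S)=x_t$ for every $t\in S\setminus B$;

(b) $\beta(S)=c+\sum_{s\in B}x_s$ if $B\subseteq S$.

Follow $\beta$ along the path. By (b), it changes across $e$. Every other edge of the path stays within one part, and by $(*)$ its label either contains an attribute outside $B$ or equals $B$. By (a) or (b), respectively, $\beta$ does not change across that edge.

Hence $\beta(S_j)\ne\beta(S_l)$. But both values equal $x_v$ by (a), a contradiction. □

Lemmas 1 and 3 together give the theorem.

**Proposition 1** Let every frame be finite with at least two elements. In each of the five calculi, a collection of nonempty attribute sets is solvable iff it has the running intersection property.

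**Example 1** The two cases below fall under different obstructions in [2] and [7] once the cycle has length at least four, but the construction handles them in the same way. We write $12$ for $\{1,2\}$, and so on.

For the cycle $\{12,23,34,14\}$ take the tree $12-23-34-14$, with $v=1$ and $B=\{2\}$. The prescribed cores are given by
$$x_1=x_2,\qquad x_3=x_2+1,\qquad x_3=x_4,\qquad x_4=x_1.$$

For $\{123,124,134,234\}$ take the star with centre $123$ and the path $134-123-124$, with $v=4$ and $B=\{1,2\}$. The cores are given by $x_3=x_1+x_2$ on $123$, by $x_3=x_4$ on $134$ and $234$, and by $x_4=x_1+x_2+1$ on $124$.

Neither system has a solution.

## 4 Conclusion

The necessity of the running intersection property comes down to one exchange of edges in a spanning tree and one change of parity along a path. The argument is constructive: a single maximum spanning tree provides either the ordering or an explicit counterexample.

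The calculus enters this argument only through (1), (2), the equality $\operatorname{core}q_D=D$ and the transitivity of marginals. Necessity therefore holds in any other calculus which has cores and flat representations with these properties.

## References

1. Atserias, A., Kolaitis, P.G.: Consistency, acyclicity, and positive semirings. arXiv:2009.09488 (2020).
2. Atserias, A., Kolaitis, P.G.: Consistency of relations over monoids. arXiv:2312.02023 (2023).
3. Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. J. Assoc. Comput. Mach. **30** (1983) 479–513.
4. Bernstein, P.A., Goodman, N.: Power of natural semijoins. SIAM J. Comput. **10** (1981) 751–771.
5. Kellerer, H.G.: Verteilungsfunktionen mit gegebenen Marginalverteilungen. Z. Wahrsch. Verw. Gebiete **3** (1964) 247–270.
6. Studený, M.: Conditional independence and natural conditional functions. Int. J. Approx. Reasoning **12** (1995) 43–68.
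7. Studený, M.: Marginal problem in different calculi of AI. In: Advances in Intelligent Computing – IPMU '94, Lecture Notes in Computer Science 945. Springer, Berlin (1995).
8. Tseitin, G.S.: On the complexity of derivation in propositional calculus. In: A.O. Slisenko (ed.): Studies in Constructive Mathematics and Mathematical Logic, Part II (1968), 115–125.
9. Vorob'ev, N.N.: Consistent families of measures and their extensions. Theory Probab. Appl. **7** (1962) 147–163.
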